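\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}

\title{Tropical medians and the symmetric error norms that admit group-strategyproof, constraint-preserving aggregation of ratings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the problem of combining the ratings that $m\geq2$ experts give to $n\geq3$ alternatives through consistent pairwise comparisons, subject to constraints on the ratios of ratings. A rule for doing so is group-strategyproof if no coalition can, by misreporting, strictly reduce the approximation error of each of its members. We prove that the tropical median, with an explicit choice among ties, is group-strategyproof and weakly Pareto-optimal for the log-Chebyshev error under any feasible system of such constraints. We then show that this property almost determines the error. Let the error be any norm in logarithmic scale that is invariant under relabeling of alternatives, and require a rule to preserve every constraint that all reports satisfy. Then a non-dictatorial group-strategyproof rule exists if and only if the norm is proportional to the log-Chebyshev norm, or $n=4$, $m\geq3$ and it is proportional to one of two further explicit norms. No continuity, anonymity or invariance of the rule is assumed. For two experts, we also find all such rules that are anonymous and scale-invariant. For inconsistent comparisons, we obtain a bound on the gain from collusion.
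\end{abstract}

\section{Introduction}

This paper deals with the choice of one solution to a constrained multi-criteria problem of rating alternatives, when the data come from people with a stake in the result. In the tropical approach, several pairwise comparison matrices are approximated by a common consistent matrix in the Chebyshev sense in logarithmic scale \cite{Gursoy2013,Krivulin2022}. Krivulin \cite{Krivulin2021} describes all Pareto-optimal solutions for two matrices under constraints on the ratios of ratings. In the applications suggested there, the matrices are supplied by experts, and the constraints may rest on information that the experts do not see.

Two questions remain once the Pareto-optimal solutions are known. One is which solution to adopt. The other is why the log-Chebyshev error should be preferred to other errors, such as the log-Euclidean error behind the method of geometric means. The questions are linked through the incentives of the experts. If ratings are combined by the usual geometric mean \cite{Aczel1983}, an expert who knows the other reports can obtain any result by exaggerating. Heuristic protections against manipulation are proposed in \cite{Kulakowski2023}. We ask when it can be made unprofitable, even for coalitions.

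In logarithmic scale, the ratings of $n$ alternatives form a space of dimension $n-1$, and the problem becomes one of locating a point in a normed space. On a line, the median and its generalizations are group-strategyproof \cite{Moulin1980}. In higher dimensions, every unanimous group-strategyproof rule is dictatorial if the norm is Euclidean \cite{Bordes2011}. Tang, Yu and Zhao \cite{Tang2020} extend this to all strictly convex norms. Their theorem leaves out the log-Chebyshev error, the log-rectilinear error and every other norm with a flat piece on its unit sphere.

Positive results are known in related models of budget division. There are individually strategyproof rules for the rectilinear distance \cite{Freeman2021}. Brandt, Greger, Segal-Halevi and Suksompong \cite{Brandt2025} show that the Nash product rule is group-strategyproof, in a stronger sense than ours, for Leontief utilities. These utilities measure only the largest shortfall from an ideal vector, whereas the log-Chebyshev error is two-sided.

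In this paper, we settle the existence question for experts with consistent judgments, for all norms that treat the alternatives symmetrically, and for rules that preserve the constraints on which all experts agree. First, we prove that the tropical median is group-strategyproof for the log-Chebyshev error, and remains so under external constraints. This median was introduced for consensus problems in phylogenetics by Com\u{a}neci and Joswig \cite{Comaneci2024}, and its weighted form is studied in \cite{Cox2023}. To our knowledge, its incentive properties have not been observed before.

Second, and this is the main result, we prove that every other symmetric norm forces such a rule to be dictatorial, with exactly two exceptions up to a factor. They occur for four alternatives and at least three experts, and their unit balls are a cube and an octahedron. Thus, for $n=3$ and for all $n\geq5$, the log-Chebyshev error is the only symmetric norm under which a constraint-preserving rule can share the decision among experts and still resist collusion.

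The paper is organized as follows. Section~\ref{S-problem} formulates the problem, and Section~\ref{S-prelim} collects the facts that we need. Section~\ref{S-median} treats the tropical median, and Section~\ref{S-norms} contains the characterization of norms. In Section~\ref{S-two}, we apply the results to the bi-criteria problem and give an example. Section~\ref{S-concl} concludes.

\section{Constrained Problem of Aggregating Ratings}
\label{S-problem}

Throughout the paper, there are $n\geq3$ alternatives and $m\geq2$ experts, each responsible for one criterion. We write $[n]=\{1,\ldots,n\}$, denote by $\one_{S}$ the indicator vector of $S\subseteq[n]$, and put $\one_{i}=\one_{\{i\}}$ and $\one=\one_{[n]}$. The largest entry, smallest entry and arithmetic mean of a vector $\vv$ are $\max\vv$, $\min\vv$ and $\bar{v}$.

\subsection{Ratings, Errors and Constraints}

All ratings and comparisons are replaced by their logarithms. Since ratings matter only up to a common factor, a vector of ratings is a point of
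\begin{equation*}
V=\R^{n}/\R\one.
\end{equation*}
We use the same symbol for a vector and its class in $V$.

A consistent comparison matrix of expert $k$ has entries $a_{ki}-a_{kj}$ for a unique $\va_{k}\in V$. If the ratings $\vx$ are adopted, the log-Chebyshev error of this expert is
\begin{equation*}
\max_{i,j}|(a_{ki}-a_{kj})-(x_{i}-x_{j})|=\|\vx-\va_{k}\|_{H},
\qquad
\|\vv\|_{H}=\max\vv-\min\vv.
\end{equation*}
We call $\|\cdot\|_{H}$ the log-Chebyshev norm. The associated distance is also known as the tropical or Hilbert projective metric.

More generally, we let the error be $\|\vx-\va_{k}\|$, where $\|\cdot\|$ is a \emph{symmetric norm} on $V$, that is, a norm invariant under permutations of coordinates. Examples include the log-$\ell_{p}$ norms $(\sum_{i<j}|v_{i}-v_{j}|^{p})^{1/p}$ for $p\geq1$, and the sum of a given number of the largest values $|v_{i}-v_{j}|$.

As in \cite{Krivulin2021}, constraints are given by a matrix $\bm{C}=(c_{ij})$, now with entries in $\R\cup\{-\infty\}$. They define the feasible set
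\begin{equation}
X=\{\vx\in\R^{n}:\ c_{ij}+x_{j}\leq x_{i}\ \text{for all}\ i,j\}.
\label{E-X}
\end{equation}
A feasible vector is \emph{weakly Pareto-optimal} if no feasible vector gives every expert a strictly smaller error.

\subsection{Aggregation Rules}

A \emph{rule} is an arbitrary map $f:V^{m}\to V$ from reports to adopted ratings. It is \emph{group-strategyproof} if, for every nonempty set $T$ of experts and any two lists of reports with $\va_{k}'=\va_{k}$ for $k\notin T$, some $k\in T$ satisfies
\begin{equation*}
\|f(\va_{1}',\ldots,\va_{m}')-\va_{k}\|\geq\|f(\va_{1},\ldots,\va_{m})-\va_{k}\|.
\end{equation*}
This is the definition used in \cite{Tang2020}. It rules out, in particular, any gain by a single expert.

A rule is \emph{constraint-preserving} if its outcome lies in every set \eqref{E-X} that contains all reports. Equivalently, the outcome $\vx$ satisfies
\begin{equation}
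\min_{k}(a_{ki}-a_{kj})\leq x_{i}-x_{j}\leq\max_{k}(a_{ki}-a_{kj}),
\qquad
i,j\in[n].
\label{I-CP}
\end{equation}
In words, if all experts rate one alternative at least $c$ times as high as another, then so does the rule. Both the geometric and the arithmetic mean of the original ratings have this property. It implies that the rule is \emph{unanimous}, which means $f(\va,\ldots,\va)=\va$.

A rule is \emph{dictatorial} if it always returns the report of one fixed expert, and \emph{anonymous} if it does not depend on the order of reports. It is \emph{neutral} if it commutes with permutations of alternatives. It is \emph{scale-invariant} if adding one vector to all reports adds the same vector to the outcome.

\section{Preliminary Definitions and Results}
\label{S-prelim}

\subsection{Max-Plus Vector Inequalities}

We denote the entrywise maximum and minimum by $\vee$ and $\wedge$. The set \eqref{E-X} is closed under both operations and under adding multiples of $\one$.

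Matrix products are taken in max-plus algebra, so that $\bm{C}\vx$ has entries $\max_{j}(c_{ij}+x_{j})$ and the constraints read $\bm{C}\vx\leq\vx$. Suppose that $X$ is nonempty, and let $\bm{C}^{\ast}=\bm{I}\vee\bm{C}\vee\cdots\vee\bm{C}^{n-1}$ be the Kleene star. Then $X$ consists of the vectors $\bm{C}^{\ast}\vu$ with $\vu\in\R^{n}$, and $\bm{C}^{\ast}\vx=\vx$ on $X$ (see, e.g., \cite{Krivulin2021}). Two consequences are used below. The least feasible vector above $\va$ is $\bm{C}^{\ast}\va$. The greatest feasible vector below $\zero$ has entries $x_{j}=-\max_{i}(\bm{C}^{\ast})_{ij}$.

\subsection{Normed Spaces}

Consider a finite-dimensional normed space. A point $\vx$ is \emph{between} $\va$ and $\vb$ if $\|\va-\vx\|+\|\vx-\vb\|=\|\va-\vb\|$. If $\vx$ is not between them, then the point that divides the segment $[\va,\vb]$ in the ratio $\|\va-\vx\|:\|\vx-\vb\|$ is strictly closer to both.

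For $\vv\ne\zero$, let $F(\vv)$ be the smallest face of the unit ball that contains $\vv/\|\vv\|$. This face lies in the unit sphere, has $\vv/\|\vv\|$ in its relative interior, and contains an extreme point of the ball. We use three standard facts.
\begin{enumerate}
\item[(F1)]
If $\|\vp+\vq\|=\|\vp\|+\|\vq\|$ and $\vp\ne\zero$, then $F(\vp)\subseteq F(\vp+\vq)$. Hence, if $\va-\vb$ is a multiple of an extreme point, only the points of $[\va,\vb]$ are between $\va$ and $\vb$.
\item[(F2)]
If $\ve\in F(\vv)$, then $\|\vv-\varepsilon\ve\|=\|\vv\|-\varepsilon$ for all small $\varepsilon>0$.
\item[(F3)]
If $\|\vp-t\vq\|\geq\|\vp\|$ for all $t\geq0$, then some linear functional $\xi$ of norm at most $1$ satisfies $\xi(\vp)=\|\vp\|$ and $\xi(\vq)\leq0$.
\end{enumerate}
The last fact holds because a directional derivative of a convex function is the maximum over its subgradients. A functional on $V$ is a vector $(\xi_{i})$ with zero sum, and we write $\xi(S)=\xi(\one_{S})=\sum_{i\in S}\xi_{i}$.

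\subsection{Chains and Symmetric Norms}

A \emph{chain} is a sequence $S_{1}\subset\cdots\subset S_{r}$ of distinct nonempty proper subsets of $[n]$. Its \emph{open cone} consists of the points
\begin{equation}
\vv=t_{1}\one_{S_{1}}+\cdots+t_{r}\one_{S_{r}},
\qquad
t_{1},\ldots,t_{r}>0.
\label{E-chain}
\end{equation}
Every nonzero $\vv\in V$ has a unique representation \eqref{E-chain}. The sets $S_{l}$ are its upper level sets, and the numbers $t_{l}$ are the gaps between its consecutive values.

\begin{lemma}
\label{L-monotone}
Let the norm be symmetric, let $\vp$ lie in the open cone of a chain, and let $\vq\ne\zero$ lie in the closure of this cone. Then $\|\vp-t\vq\|<\|\vp\|$ for all small $t>0$.
\end{lemma}

\begin{proof}
Take representatives with zero sum, and number the coordinates so that both $\vp$ and $\vq$ are non-increasing. For small $t$, the vector $\vp-t\vq$ stays in the cone and is non-increasing as well. The sums of the first $l$ entries of $\vp$ and of $\vq$ are positive for $1\leq l<n$. Therefore $\vp-t\vq$ is majorized by $\theta\vp$ for some $0<\theta<1$. A vector majorized by another is a convex combination of permutations of the latter \cite{Marshall2011}, and thus $\|\vp-t\vq\|\leq\theta\|\vp\|$.
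\end{proof}

\section{Tropical Median Under Constraints}
\label{S-median}

Fix a nonempty feasible set $X$ and positive weights $w_{1},\ldots,w_{m}$ with sum $1$. The reports need not be feasible. Consider the problem
\begin{equation}
\begin{aligned}
&\text{minimize}
&&\Phi(\vx)=\bar{x}+\sum_{k=1}^{m}w_{k}\max(\va_{k}-\vx);
\\
&\text{subject to}
&&\bm{C}\vx\leq\vx.
\end{aligned}
\label{P-median}
\end{equation}
Without constraints, this is the asymmetric tropical Fermat--Weber problem of \cite{Comaneci2024,Cox2023}.

Let $M\subset\R^{n}$ be the set of solutions. Up to an additive constant, $\Phi(\vx)$ equals $\sum_{k}w_{k}\delta(\va_{k}-\vx)$, where
\begin{equation}
\delta(\vv)=\max\vv-\bar{v},
\qquad
\frac{1}{n}\|\vv\|_{H}\leq\delta(\vv)\leq\frac{n-1}{n}\|\vv\|_{H}.
\label{I-delta}
\end{equation}
Hence $M$ is nonempty, closed, invariant under adding multiples of $\one$, and independent of the representatives of the reports.

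Of the two numbers $\max(\va_{k}-\vx)$ and $\max(\va_{k}-\vy)$, the larger equals $\max(\va_{k}-(\vx\wedge\vy))$, and the smaller is at least $\max(\va_{k}-(\vx\vee\vy))$. It follows that $\Phi(\vx\vee\vy)+\Phi(\vx\wedge\vy)\leq\Phi(\vx)+\Phi(\vy)$, so $M$ is closed under $\vee$. Consequently, there is a greatest vector $\vx\in M$ with $\vx\leq\zero$. We call it the \emph{tropical median} of the reports.

\begin{theorem}
\label{T-median}
Let errors be measured in the log-Chebyshev norm. For any nonempty feasible set and any weights, the tropical median $\vx$ has the following properties.
\begin{enumerate}
\item
It defines a group-strategyproof rule.
\item
It is weakly Pareto-optimal, and every $\vy\in X$ satisfies
\begin{equation*}
\sum_{k}w_{k}\|\vx-\va_{k}\|_{H}\leq(n-1)\sum_{k}w_{k}\|\vy-\va_{k}\|_{H}.
\end{equation*}
\item
The rule is anonymous if the weights are equal. It is neutral and constraint-preserving if $X=\R^{n}$.
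\item
Let $\vb_{k}=\bm{C}^{\ast}\va_{k}$, and let $(z_{kj})$ maximize $\sum_{k,j}z_{kj}b_{kj}$ over non-negative $m\times n$ matrices with row sums $w_{k}$ and column sums $1/n$. Then
\begin{equation*}
x_{j}=-\max_{i}(\bm{D}^{\ast})_{ij},
\qquad\text{where}\quad
d_{ij}=\max_{k:\,z_{kj}>0}(b_{ki}-b_{kj}).
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
To prove the first statement, we examine the coordinates on which a deviation lowers the outcome most. Arguments of this type are familiar from the theory of matching markets \cite{Demange1985}.

Suppose that a nonempty set $T$ of experts changes its reports. Let $\Phi'$ be the new objective and $\vy$ the new median, so that $\vx,\vy\leq\zero$. If $\vy-\vx$ is constant, no error changes. Otherwise, define
\begin{equation*}
\tau=\min(\vy-\vx),
\qquad
J=\{j:\ y_{j}-x_{j}=\tau\}\ne[n].
\end{equation*}
Let $N$ be the set of experts $k$ for which $\va_{k}-\vx$ attains its maximum at some index in $J$. For $k\in N$, the vector $\va_{k}-\vy$ attains its maximum only in $J$, and
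\begin{equation*}
\max(\va_{k}-\vy)=\max(\va_{k}-\vx)-\tau,
\qquad
\min(\va_{k}-\vy)\leq\min(\va_{k}-\vx)-\tau.
\end{equation*}
Thus no expert in $N$ gains, and it suffices to show that $N$ meets $T$.

Assume that it does not. For small $\varepsilon>0$, the vectors
\begin{align*}
\vx'&=\vx-\varepsilon\one_{J}=\vx\wedge(\vy-(\tau+\varepsilon)\one),
\\
\vy'&=\vy+\varepsilon\one_{J}=\vy\vee(\vx+(\tau+\varepsilon)\one)
\end{align*}
are feasible. Passing from $\vx$ to $\vx'$ raises the maxima in $\Phi$ by $\varepsilon$ for $k\in N$ and leaves the others unchanged. The experts in $N$ keep their reports, so passing from $\vy$ to $\vy'$ lowers their maxima in $\Phi'$ by $\varepsilon$, and it raises none of the others. With $w(N)=\sum_{k\in N}w_{k}$, we obtain
\begin{align*}
0&\leq\Phi(\vx')-\Phi(\vx)=\varepsilon(w(N)-|J|/n),
\\
0&\leq\Phi'(\vy')-\Phi'(\vy)\leq\varepsilon(|J|/n-w(N)).
\end{align*}
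Both differences must vanish. Hence, for all small $\varepsilon$, the vector $\vy+\varepsilon\one_{J}$ solves the new problem, and $\vx'+\varepsilon\one=\vx+\varepsilon\one_{[n]\setminus J}$ solves the old one. Since $\vy$ and $\vx$ are the greatest solutions below $\zero$, we have $y_{j}=0$ for some $j\in J$ and $x_{i}=0$ for some $i\notin J$. But then
\begin{equation*}
y_{i}-x_{i}\leq0\leq y_{j}-x_{j}=\tau,
\end{equation*}
which contradicts $i\notin J$. The first statement is proved.

If all experts report the same $\vy\in X$, the outcome in $V$ is $\vy$ by \eqref{I-delta}. Weak Pareto optimality thus follows from the first statement, applied to the set of all experts. The inequality in the second statement follows from $\Phi(\vx)\leq\Phi(\vy)$ and \eqref{I-delta}.

Anonymity and neutrality are clear from the definition. The remaining arguments adapt those of \cite{Comaneci2024}. Let $\vx$ be any minimizer of $\Phi$ on $\R^{n}$. Each index $i$ attains the maximum $t_{k}=\max(\va_{k}-\vx)$ for some $k$, since otherwise a small decrease of $x_{i}$ would reduce $\Phi$. Therefore
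\begin{equation}
\vx=(\va_{1}-t_{1}\one)\vee\cdots\vee(\va_{m}-t_{m}\one),
\label{E-span}
\end{equation}
and $\vx$ lies in every set \eqref{E-X} that contains the reports. This gives the third statement.

Finally, for $\vx\in X$, the inequalities $\va_{k}\leq\vx+t\one$ and $\vb_{k}\leq\vx+t\one$ are equivalent. Replacing each $\va_{k}$ by $\vb_{k}$ thus leaves $\Phi$ unchanged on $X$. After this replacement, all unconstrained minimizers are feasible by \eqref{E-span}, so the constraints can be dropped. The problem is then to minimize $\bar{x}+\sum_{k}w_{k}t_{k}$ subject to $t_{k}+x_{j}\geq b_{kj}$, which is dual to the transportation problem in the fourth statement. By complementary slackness, $\vx\in M$ if and only if $b_{kj}-x_{j}=\max(\vb_{k}-\vx)$ whenever $z_{kj}>0$. This condition is $\bm{D}\vx\leq\vx$, and its greatest solution below $\zero$ is the stated vector.
\end{proof}

For inconsistent comparisons, the theorem gives an approximate guarantee. Let expert $k$ have an arbitrary reciprocal matrix, which in logarithmic scale is a skew-symmetric matrix $(a_{ij}^{(k)})$. The error is $E_{k}(\vx)=\max_{i,j}|a_{ij}^{(k)}-x_{i}+x_{j}|$. Its minimum $\lambda_{k}$ over $\R^{n}$ is the max-plus spectral radius of the matrix, and vanishes exactly for consistent matrices.

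\begin{corollary}
\label{C-inconsistent}
Replace each reported matrix by a vector that minimizes its error, chosen in a fixed way, and adopt the tropical median of these vectors. Then every deviating coalition has a member $k$ whose error $E_{k}$ decreases by at most $2\lambda_{k}$.
\end{corollary}

\begin{proof}
If $\va_{k}$ is the vector chosen for the true matrix, the triangle inequality gives $|E_{k}(\vx)-\|\vx-\va_{k}\|_{H}|\leq\lambda_{k}$ for all $\vx$. It remains to apply the first statement of Theorem~\ref{T-median}.
\end{proof}

\section{Characterization of Error Norms}
\label{S-norms}

We now state the main result.

\begin{theorem}
\label{T-main}
Let $n\geq3$ and $m\geq2$, and let errors be measured in a symmetric norm on $V$. A non-dictatorial, constraint-preserving, group-strategyproof rule exists if and only if one of the following conditions holds.
\begin{enumerate}
\item
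The norm is proportional to $\|\cdot\|_{H}$.
\item
We have $n=4$, $m\geq3$, and the norm is proportional to one of the norms
\begin{equation}
\min_{t\in\R}\sum_{i}|v_{i}-t|,
\qquad
\max_{i}|v_{i}-\bar{v}|.
\label{E-exceptions}
\end{equation}
\end{enumerate}
In the first case, the rule can be taken anonymous and neutral.
\end{theorem}

Most of the proof concerns two experts. We magnify a given rule until it looks the same everywhere, describe the resulting rule by a coloring of the subsets of $[n]$, and recover the norm from the coloring.

\subsection{Rules for Two Experts}

In this subsection, the norm is arbitrary. We write $g(\va,\vb)$ for the outcome when the first expert reports $\va$ and the second reports $\vb$. The first lemma consists of standard observations (compare \cite[Lemmas~3.3--3.5]{Tang2020}).

\begin{lemma}
\label{L-basic}
A rule $g$ is unanimous and group-strategyproof if and only if $g(\va,\vb)$ is always between $\va$ and $\vb$, and neither expert can gain alone. Such a rule has the following properties.
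\begin{enumerate}
\item
If $g(\va,\vb)=\vx$, then $g(\vx,\vb)=g(\va,\vx)=\vx$.
\item
The errors $\|\va-g(\va,\vb)\|$ and $\|\vb-g(\va,\vb)\|$ are continuous in $(\va,\vb)$.
\item
Let $\vz$ be between $\va$ and $\vb$. If $g(\va,\vb)=\va$, then $g(\va,\vz)=\va$. If $g(\va,\vb)=\vb$, then $g(\vz,\vb)=\vb$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under a unanimous rule, the two experts together can obtain any point. They can both gain exactly when the outcome is not between them. Since only $\va$ is between $\va$ and $\va$, the equivalence follows.

The first property holds because an expert with true vector $\vx$ can obtain $\vx$ by some report. The error of the first expert is the distance from $\va$ to the set $\{g(\va',\vb):\va'\in V\}$, so it is $1$-Lipschitz in $\va$. Likewise, the other error is $1$-Lipschitz in $\vb$. As their sum is $\|\va-\vb\|$, both are Lipschitz in both arguments.

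If $g(\va,\vb)=\va$, the second expert cannot gain by reporting $\vz$, and so
\begin{equation*}
\|\vb-\va\|\leq\|\vb-g(\va,\vz)\|\leq\|\vb-\vz\|+\|\vz-g(\va,\vz)\|.
\end{equation*}
Thus $\|\vz-g(\va,\vz)\|\geq\|\vz-\va\|$. Since $g(\va,\vz)$ is between $\va$ and $\vz$, it equals $\va$. The last claim is symmetric.
\end{proof}

For the rest of the subsection, $g$ is unanimous and group-strategyproof. Let $\ve$ be an extreme point of the unit ball, and let $W$ be an open ball or the whole space. We say that $\ve$ \emph{belongs to the first expert on $W$} if $g(\va,\vb)=\va$ for all $\va,\vb\in W$ such that $\va-\vb$ is a positive multiple of $\ve$. It \emph{belongs to the second expert on $W$} if $g(\va,\vb)=\vb$ for all such pairs. The rule is \emph{uniform} if each extreme point belongs to one of the experts on $V$.

\begin{lemma}
\label{L-local}
Let $\va-\vb$ be a positive multiple of an extreme point $\ve$, so that $\vx=g(\va,\vb)$ lies in $[\vb,\va]$. Then $\ve$ belongs to the first expert on a ball around each point of the open segment $(\vb,\vx)$, and to the second expert on a ball around each point of $(\vx,\va)$.
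\end{lemma}

\begin{proof}
Order the line through $\va$ and $\vb$ in the direction of $\ve$, and take $\vb'\in[\vb,\vx]$. By Lemma~\ref{L-basic}, the set
\begin{equation*}
Z=\{\vz\in[\vb',\vx]:\ g(\vz,\vb')=\vz\}
\end{equation*}
is closed and contains $\vb'$ and $\vx$. Suppose that it has a gap $(\vz_{1},\vz_{2})$ with ends in $Z$, and take a point $\vz$ of the gap that is closer to $\vz_{2}$ than to $\vz_{1}$. The outcome $g(\vz,\vb')$ lies in $[\vb',\vz]$ by (F1), and in $Z$ by Lemma~\ref{L-basic}. It is therefore at most $\vz_{1}$, and an expert with true vector $\vz$ gains by reporting $\vz_{2}$. This contradiction shows that $g(\va',\vb')=\va'$ whenever $\vb,\vb',\va',\vx$ occur in this order.

The same argument applies to each translated pair $(\va+\bm{h},\vb+\bm{h})$. Its outcome lies on the translated segment and tends to $\vx$ as $\bm{h}\to\zero$, since the errors are continuous. This proves the first claim, and the second is symmetric.
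\end{proof}

\begin{lemma}
\label{L-uniform}
If there is a non-dictatorial, constraint-preserving, group-strategyproof rule for two experts, then there is one that is also uniform.
\end{lemma}

\begin{proof}
Let $g$ be such a rule, and suppose that some extreme point $\ve$ belongs to neither expert on $V$. The pairs $(\va,\vb)$ with $\va-\vb$ a positive multiple of $\ve$ form a connected set, on which $\|\va-g(\va,\vb)\|/\|\va-\vb\|$ is continuous. Hence, for one such pair, $\vx=g(\va,\vb)$ differs from both $\va$ and $\vb$.

Apply Lemma~\ref{L-local} to this pair and to the reversed pair $(\vb,\va)$. If $g(\vb,\va)\ne\vb$, then around a point of $(\vb,\va)$ close to $\vb$, the point $\ve$ belongs to the first expert and $-\ve$ to the second. If $g(\vb,\va)=\vb$, then around a point close to $\va$, the point $\ve$ belongs to the second expert and $-\ve$ to the first. In either case, there is a ball $W_{0}$ on which $\ve$ and $-\ve$ belong to different experts.

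Choose a dense sequence $\ve_{1},\ve_{2},\ldots$ in the set of extreme points. By Lemma~\ref{L-local}, there are balls $W_{0}\supseteq W_{1}\supseteq\cdots$ such that $\ve_{r}$ belongs to one of the experts on $W_{r}$. For $r\geq1$, let $\psi_{r}(\vv)=\vz_{r}+t_{r}\vv$, with $t_{r}>0$, map the ball of radius $r$ around $\zero$ onto $W_{r}$. The rules
\begin{equation*}
g_{r}(\va,\vb)=\psi_{r}^{-1}(g(\psi_{r}(\va),\psi_{r}(\vb)))
\end{equation*}
are constraint-preserving and group-strategyproof. Each value $g_{r}(\va,\vb)$ lies in the compact set of points between $\va$ and $\vb$. By Tychonoff's theorem, the sequence $(g_{r})$ has a cluster point $g_{\infty}$ in the topology of pointwise convergence. Condition \eqref{I-CP} and the two conditions that open Lemma~\ref{L-basic} are closed in this topology, so $g_{\infty}$ is constraint-preserving and group-strategyproof.

If $\va-\vb$ is a positive multiple of one of the points $\ve,-\ve,\ve_{1},\ve_{2},\ldots$, then for all large $r$, the outcome $g_{r}(\va,\vb)$ is the report of the expert to whom that point was assigned. Each of these points thus belongs to the same expert on $V$ under $g_{\infty}$. By density and the continuity of errors, $g_{\infty}$ is uniform. It is not dictatorial, because $\ve$ and $-\ve$ belong to different experts.
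\end{proof}

For a uniform rule and $k=1,2$, let $K_{k}$ consist of $\zero$ and all $\vv\ne\zero$ such that every extreme point in $F(\vv)$ belongs to expert $k$. These sets are cones, not necessarily convex, and they meet only at $\zero$.

\begin{lemma}
\label{L-cones}
For a uniform rule, $g(\va,\vb)=\va$ if and only if $\va-\vb\in K_{1}$, and $g(\va,\vb)=\vb$ if and only if $\va-\vb\in K_{2}$. Both cones are closed, and
\begin{equation}
\|\vp-\vq\|\geq\max\{\|\vp\|,\|\vq\|\},
\qquad
\vp\in K_{1},\quad\vq\in K_{2}.
\label{I-orth}
\end{equation}
\end{lemma}

\begin{proof}
Let $g(\va,\vb)=\va\ne\vb$, and let $\ve\in F(\va-\vb)$ be extreme. By (F2), the point $\va-\varepsilon\ve$ is between $\va$ and $\vb$. Lemma~\ref{L-basic} gives $g(\va,\va-\varepsilon\ve)=\va$, so $\ve$ belongs to the first expert. Thus $\va-\vb\in K_{1}$. In the same way, $g(\va,\vb)=\vb$ implies $\va-\vb\in K_{2}$.

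Conversely, let $\va-\vb\in K_{1}$, and suppose that $\vx=g(\va,\vb)\ne\va$. Since $g(\va,\vx)=\vx$, we have $\va-\vx\in K_{2}$. But $F(\va-\vx)\subseteq F(\va-\vb)$ by (F1), so some extreme point belongs to both experts, which is impossible. The case of $K_{2}$ is symmetric. The cones are closed because the errors are continuous.

For $\vp\in K_{1}$ and $\vq\in K_{2}$, we now have $g(\vq,\zero)=\zero$ and $g(\vp,\zero)=\vp$. The first expert with true vector $\vq$ cannot gain by reporting $\vp$, so $\|\vp-\vq\|\geq\|\vq\|$. The equalities $g(\zero,-\vp)=\zero$ and $g(\zero,-\vq)=-\vq$ similarly give $\|\vp-\vq\|\geq\|\vp\|$.
\end{proof}

\subsection{Recovery of the Norm}

From now on, the norm is symmetric.

\begin{lemma}
\label{L-colors}
Let $g$ be uniform, constraint-preserving and group-strategyproof. For each nonempty proper set $S\subset[n]$, the point $\one_{S}$ lies in exactly one cone $K_{k}$, and we call $k$ the color of $S$. If $\va-\vb$ is written in the form \eqref{E-chain}, then
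\begin{equation}
g(\va,\vb)=\vb+\sum_{l:\ S_{l}\ \text{has color}\ 1}t_{l}\one_{S_{l}}.
\label{E-rule}
\end{equation}
\end{lemma}

\begin{proof}
Put $\vv=\va-\vb$, $\vp=g(\va,\vb)-\vb$ and $\vq=\vv-\vp$. By Lemmas~\ref{L-basic} and~\ref{L-cones}, we have $\vp\in K_{1}$ and $\vq\in K_{2}$. By \eqref{I-CP}, each difference $p_{i}-p_{j}$ lies between $0$ and $v_{i}-v_{j}$. Therefore $\vp$ and $\vq$ are non-negative combinations of the vectors $\one_{S_{l}}$ in the representation of $\vv$. Taking $\vv=\one_{S}$ proves the first claim.

Let $Q$ be the open cone of a chain. We show that the relatively closed set $Q\cap K_{1}$ is also open in $Q$. Take $\vb=\zero$ and $\va=\vv\in Q$ close to a point of $Q\cap K_{1}$. The error $\|\vq\|$ is then small, so $\vp\in Q$. By \eqref{I-orth}, $\|\vp-t\vq\|\geq\|\vp\|$ for all $t\geq0$, and Lemma~\ref{L-monotone} forces $\vq=\zero$. Hence $\vv\in K_{1}$.

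Since $Q$ is connected and $K_{1}$ is closed, it follows that if $Q$ meets $K_{1}$, then all sets of the chain have color $1$. The same holds for $K_{2}$ and color $2$. For arbitrary $\va$ and $\vb$, the representation of $\vp$ thus involves only sets of color $1$, and that of $\vq$ only sets of color $2$. This is \eqref{E-rule}.
\end{proof}

\begin{lemma}
\label{L-norm}
If a symmetric norm admits a non-dictatorial, constraint-preserving, group-strategyproof rule for two experts, then it is proportional to $\|\cdot\|_{H}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L-uniform}, we may take the rule uniform. Both colors occur, since otherwise \eqref{E-rule} is dictatorial. For $n\geq3$, any two nonempty proper sets are linked by a sequence of such sets in which neighbors are nested. We can therefore fix a chain $S_{1}\subset\cdots\subset S_{n-1}$, with $|S_{l}|=l$, that contains both colors.

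Put $\varphi(l)=\|\one_{S}\|$ for $|S|=l$, and note that $\varphi(l)=\varphi(n-l)$. Scale the norm so that $\max_{l}\varphi(l)=1$. Representation \eqref{E-chain} then gives
\begin{equation}
\|\vv\|\leq t_{1}+\cdots+t_{r}=\|\vv\|_{H}.
\label{I-upper}
\end{equation}

We first prove that $\varphi(1)=1$. Let $\|\one_{S}\|=1$, and let $T$ have the color opposite to that of $S$. By \eqref{I-orth} and (F3), there is a functional $\xi$ of norm at most $1$ with $\xi(S)=1$ and $\xi(T)\leq0$. Since $\xi(R)\leq1$ for every set $R$, the entries of $\xi$ are non-negative on $S$ and non-positive outside $S$. This has two consequences.
\begin{enumerate}
\item[(a)]
If $T\subset S$, then $\xi$ vanishes on $T$, and hence $\varphi(|S|-|T|)=1$.
\item[(b)]
If $T\supset S$, then $\xi$ vanishes outside $T$, because its sum is zero. Hence $\varphi(l)=1$ for $|S|\leq l\leq|S|+n-|T|$.
\end{enumerate}

Let $s$ be the least number with $\varphi(s)=1$, so that $n-s$ is the greatest. By (a), the sets $S_{1},\ldots,S_{s}$ have a common color. By (b), the sets $S_{n-s},\ldots,S_{n-1}$ also have a common color. The first index $u$ at which the color changes therefore satisfies $s<u\leq n-s$. Applying (b) with $S=S_{s}$, $T=S_{u}$ and $l=n-u$ yields $\varphi(u)=\varphi(n-u)=1$. Applying (a) with $S=S_{u}$ and $T=S_{u-1}$ now yields $\varphi(1)=1$.

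Next, write $S_{1}=\{i\}$ and $S_{n-1}=[n]\setminus\{j\}$, and consider the point
\begin{equation*}
\bm{r}=\one_{S_{1}}+\one_{S_{n-1}}=\one_{i}-\one_{j}
\end{equation*}
of $V$. The average of $\one_{i}-\one_{j'}$ over all $j'\ne i$ equals $\frac{n}{n-1}\one_{i}$ in $V$, and so $\|\bm{r}\|\geq n/(n-1)>1$.

Suppose that $S_{1}$ and $S_{n-1}$ have the same color. By \eqref{E-rule}, the point $\bm{r}$ lies in the cone of this color, whereas $S_{u}$ has the other color. By \eqref{I-orth} and (F3), some $\xi$ of norm at most $1$ satisfies $\xi_{i}-\xi_{j}=\|\bm{r}\|$ and $\xi(S_{u})\leq0$. The set $S_{u}$ contains $i$ but not $j$. Replacing $i$ by $j$ in it gives a set $R$ with $\xi(R)\leq-\|\bm{r}\|<-1$, which contradicts $\|\one_{R}\|\leq1$.

Thus $S_{1}$ and $S_{n-1}$ have different colors. The outcome $g(\bm{r},\zero)$ is then one of their indicators, and it is between $\bm{r}$ and $\zero$. Hence $\|\bm{r}\|=\varphi(1)+\varphi(n-1)=2$. For any $\vv$, let $\vv'$ be obtained by exchanging a largest and a smallest entry. We have
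\begin{equation*}
2\|\vv\|_{H}=\|\vv-\vv'\|\leq2\|\vv\|,
\end{equation*}
which together with \eqref{I-upper} completes the proof.
\end{proof}

\subsection{Rules for More Experts}

Call a point a \emph{center} of three points if it is between each two of them. Spaces in which all triples have centers are the spaces with the 3.2 intersection property, classified in \cite{Hansen1981}. Property \eqref{E-CL} below is a known feature of these spaces, and we include its short proof.

\begin{lemma}
\label{L-centers}
Suppose that, for a symmetric norm, any three points of $V$ have a center that satisfies \eqref{I-CP}. Then $n=4$, and the norm is proportional to one of the norms \eqref{E-exceptions}.
\end{lemma}

\begin{proof}
Scale the norm so that $\|\one_{i}-\one_{j}\|=2$. For distinct extreme points $\ve$ and $\ve'$, a center of $\zero,\ve,\ve'$ lies in both $[\zero,\ve]$ and $[\zero,\ve']$ by (F1). It is therefore $\zero$, and $\|\ve-\ve'\|=2$. Taking for $\ve'$ the result of exchanging two unequal entries of $\ve$, we see that such entries always differ by $1$. Hence every extreme point is an indicator, and the unit ball is a polytope.

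Let $\xi$ be the functional equal to $1$ on a facet. We claim that
\begin{equation}
\xi(\ve)=\pm1\quad\text{for every vertex}\ \ve.
\label{E-CL}
\end{equation}
Take $\vv$ in the relative interior of the facet. A center of $\zero,\ve,\vv$ has the form $t\ve$ with $t\geq0$. If $t>0$, then $\ve\in F(\vv)$ by (F1), and $\xi(\ve)=1$. If $t=0$, then $\|\vv-\ve\|=2$. In this case, the face $F(\vv-\ve)$ contains both the facet and $-\ve$, so it equals the facet and $\xi(\ve)=-1$.

Choose $s\leq n/2$ such that the indicators of the $s$-element sets are vertices. Exchanging one element of such a set, we find from \eqref{E-CL} that $\xi_{i}-\xi_{j}\in\{0,\pm2\}$ for all $i,j$. Up to sign, $\xi$ thus equals $2\cdot\one_{R}-(2r/n)\one$ for a set $R$ of size $r$, where $1\leq r\leq n/2$. For $|S|=s$, we have
\begin{equation*}
\xi(S)=2|S\cap R|-2rs/n,
\end{equation*}
and $|S\cap R|$ takes all values from $0$ to $\min\{r,s\}$. Condition \eqref{E-CL} forces $\min\{r,s\}=1$ and $rs=n/2$, so $n$ is even. This holds for every facet and every choice of $s$. Hence either all vertices are the points $\pm\one_{i}$, or all facet functionals are $\pm2(v_{i}-\bar{v})$. These two cases give the norms \eqref{E-exceptions}, up to a factor.

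It remains to exclude even $n\geq6$. Partition $[n]$ into sets $P_{1},P_{2},P_{3}$ of sizes $n_{1},n_{2},n_{3}<n/2$. The vectors that are constant on each part form a plane in $V$. By \eqref{I-CP}, any three points of this plane have a center in the plane. The proof of \eqref{E-CL} then applies to its unit ball, which must be a parallelogram.

For the first norm, this ball is the convex hull of the points $\pm\vu_{l}$, where $\vu_{l}=\one_{P_{l}}/n_{l}$. They satisfy $n_{1}\vu_{1}+n_{2}\vu_{2}+n_{3}\vu_{3}=\zero$, and each $n_{l}$ is less than the sum of the other two, so all six points are vertices. For the second norm, the ball is given by $|y_{l}|\leq1$ on the plane $n_{1}y_{1}+n_{2}y_{2}+n_{3}y_{3}=0$. At the point $y_{1}=1$, $y_{2}=y_{3}=-n_{1}/(n_{2}+n_{3})$, only one inequality is tight, and similarly each of the six inequalities defines a side. In both cases the ball is a hexagon, a contradiction.
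\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-main}]
Suppose that $f$ is a rule with the required properties and that the norm is not proportional to $\|\cdot\|_{H}$. As in \cite{Bordes2011,Tang2020}, we group experts into blocks whose members give a common report. The resulting rule for blocks is again constraint-preserving and group-strategyproof. By Lemma~\ref{L-norm}, it is dictatorial whenever there are two blocks.

Call a set of experts \emph{decisive} if the outcome is $\va$ whenever all its members report $\va$. The dictating block in a partition into two blocks is decisive. Indeed, if the other experts could produce $\vy\ne\va$, they would all gain by doing so when their common true vector is $\vy$.

The set of all experts is decisive, so there is a minimal decisive set. It has at least two members, since $f$ is not dictatorial. Split it into nonempty parts $T_{1}$ and $T_{2}$, and let $T_{3}$ be its complement. Neither $T_{1}$ nor $T_{2}$ is decisive, so both $T_{2}\cup T_{3}$ and $T_{1}\cup T_{3}$ are. In particular, $T_{3}$ is nonempty and $m\geq3$. Any two of the three blocks can together obtain any outcome. The outcome of the rule for these blocks is therefore always a center of their reports, and Lemma~\ref{L-centers} gives the second condition of the theorem.

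We turn to existence. For the log-Chebyshev norm, take the tropical median with equal weights and $X=\R^{n}$. By Theorem~\ref{T-median}, it is group-strategyproof, constraint-preserving, neutral and anonymous. An anonymous rule is not dictatorial.

Now let $n=4$ and $m\geq3$. Define $\rho_{1},\rho_{2},\rho_{3}\geq0$ by the equations $\rho_{k}+\rho_{k'}=\|\va_{k}-\va_{k'}\|$ for $k\ne k'$. The centers of $\va_{1},\va_{2},\va_{3}$ are the points within distance $\rho_{k}$ of $\va_{k}$ for $k=1,2,3$, and their distances then equal $\rho_{k}$.

Any rule that selects a center of the first three reports, and ignores the others, is non-dictatorial and group-strategyproof. To see the latter, note that two of the first three experts cannot both gain, and that a coalition containing none of them has no effect. If a coalition contains exactly one, say the first, the new outcome $\vy$ is still between $\va_{2}$ and $\va_{3}$. The triangle inequality then gives
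\begin{equation*}
2\|\va_{1}-\vy\|\geq\|\va_{1}-\va_{2}\|+\|\va_{1}-\va_{3}\|-\|\va_{2}-\va_{3}\|=2\rho_{1}.
\end{equation*}

To select a center that satisfies \eqref{I-CP}, we use on $V$ the coordinates
\begin{equation*}
v^{1}=v_{1}+v_{2}-v_{3}-v_{4},
\quad
v^{2}=v_{1}-v_{2}+v_{3}-v_{4},
\quad
v^{3}=v_{1}-v_{2}-v_{3}+v_{4}.
\end{equation*}
The norms \eqref{E-exceptions} become $\max_{l}|v^{l}|$ and $\frac{1}{4}\sum_{l}|v^{l}|$, respectively. The functionals $2(v_{i}-v_{j})$ become $\pm v^{l}\pm v^{l'}$ with $l\ne l'$. Both constructions below commute with permutations and sign changes of the new coordinates. It is thus enough to check that $x^{1}+x^{2}\geq a_{k}^{1}+a_{k}^{2}$ for some $k\leq3$.

For the first norm, the intervals
\begin{equation*}
\Bigl[\max_{k\leq3}(a_{k}^{l}-\rho_{k}),\ \min_{k\leq3}(a_{k}^{l}+\rho_{k})\Bigr],
\qquad
l=1,2,3,
\end{equation*}
are nonempty. Let $x^{l}$ be the point of the $l$th interval nearest to $a_{1}^{l}$. Then $\vx$ is a center. If $x^{1}$ is the right end, say $x^{1}=a_{k}^{1}+\rho_{k}$, then $x^{2}\geq a_{k}^{2}-\rho_{k}$ gives the required inequality. The same applies if $x^{2}$ is the right end. Otherwise, $x^{1}\geq a_{1}^{1}$ and $x^{2}\geq a_{1}^{2}$, and we take $k=1$.

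For the second norm, let $x^{l}$ be the middle value among $a_{1}^{l},a_{2}^{l},a_{3}^{l}$. Again $\vx$ is a center. At least two experts satisfy $a_{k}^{1}\leq x^{1}$, and at least two satisfy $a_{k}^{2}\leq x^{2}$, so one of the three satisfies both.
\end{proof}

\begin{corollary}
For $n\geq4$ and the log-$\ell_{p}$ error with $1\leq p<\infty$, every constraint-preserving group-strategyproof rule is dictatorial.
\end{corollary}

\begin{proof}
The ratio $\|\one_{\{1,2\}}\|/\|\one_{1}\|$ equals $(2(n-2)/(n-1))^{1/p}$ and lies strictly between $1$ and $2$. For the norms in Theorem~\ref{T-main}, it equals $1$, $2$ or $2/3$.
\end{proof}

For $p>1$, the corollary also follows from \cite{Tang2020}, where unanimity suffices. In Theorem~\ref{T-main}, however, preservation of constraints cannot be weakened to unanimity. For $n=3$, the map $\vv\mapsto(v_{1}-v_{2},v_{2}-v_{3},v_{3}-v_{1})$ is a linear isometry from $\|\cdot\|_{H}$ to the norm $\max_{i}|v_{i}-\bar{v}|$, which is not proportional to $\|\cdot\|_{H}$. It turns the tropical median into a unanimous, anonymous, group-strategyproof rule for that norm.

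\section{Application to the Bi-Criteria Problem}
\label{S-two}

For two experts and the log-Chebyshev error, the same method yields a list of rules. A \emph{majority system} is a family $\mathcal{G}$ of subsets of $[n]$ that is closed under taking supersets and contains exactly one set from each complementary pair. Any two of its members intersect. Define
\begin{equation*}
\mu(\vv)=\max_{S\in\mathcal{G}}\min_{i\in S}v_{i}.
\end{equation*}
Both $\{i:v_{i}\geq\mu(\vv)\}$ and $\{i:v_{i}\leq\mu(\vv)\}$ lie in $\mathcal{G}$, which implies $\mu(-\vv)=-\mu(\vv)$. If $\mathcal{G}$ consists of the sets that contain a fixed index $i$, then $\mu(\vv)=v_{i}$. If $n$ is odd and $\mathcal{G}$ consists of the sets with more than $n/2$ elements, then $\mu(\vv)$ is the median entry of $\vv$.

\begin{theorem}
\label{T-two}
Consider two experts and the log-Chebyshev error.
\begin{enumerate}
\item
The anonymous, scale-invariant, constraint-preserving, group-strategyproof rules are exactly the rules
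\begin{equation*}
g(\va,\vb)=\va\vee(\vb+\mu(\va-\vb)\one),
\qquad
g(\va,\vb)=\va\wedge(\vb+\mu(\va-\vb)\one),
\end{equation*}
where $\mu$ is given by a majority system.
\item
For even $n$, none of these rules is neutral. For odd $n$, exactly two are neutral: the unconstrained tropical median $g$ with equal weights, and its reflection $-g(-\va,-\vb)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g$ have the four properties. By scale invariance, if an extreme point belongs to an expert on one ball, it does so on every ball of the same radius. It thus cannot belong to different experts on two balls, and Lemma~\ref{L-local} shows that $g$ is uniform. So $g$ has the form \eqref{E-rule}. By anonymity, complementary sets have opposite colors.

The colors cannot alternate along a chain $R\subset S\subset T$. Otherwise, \eqref{I-orth} would give $1=\|\one_{R}+\one_{T}-\one_{S}\|_{H}\geq\|\one_{R}+\one_{T}\|_{H}=2$. We deduce that one color class, together with $[n]$, is a majority system.

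If all singletons have one color, then all sets of size $n-1$ have the other. Since colors do not alternate, the latter class is closed under taking proper supersets other than $[n]$, as required. Suppose instead that singletons of both colors occur. If $\{i\}$ and $\{j\}$ differ in color, then $\{i\}$ and $[n]\setminus\{j\}$ agree, and every set that contains $i$ but not $j$ has the color of $\{i\}$. There cannot be two singletons of each color, since the union of one of each would then have both colors. Hence a single index $i$ differs in color from all the others, and its class consists of the proper sets that contain $i$.

Let $\mathcal{G}$ be the system obtained, and put $\vv=\va-\vb$. The terms of \eqref{E-chain} with $S_{l}\in\mathcal{G}$ sum in $V$ to $\vv\wedge\mu(\vv)\one$, and the other terms sum to $\vv\vee\mu(\vv)\one$. Formula \eqref{E-rule} thus gives one of the two stated rules.

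Conversely, consider the first stated rule. It is scale-invariant and constraint-preserving, and it is anonymous because $\mu(-\vv)=-\mu(\vv)$. The two errors are $\mu(\vv)-\min\vv$ and $\max\vv-\mu(\vv)$, so the outcome is between $\va$ and $\vb$. Any outcome $\vy$ that the first expert can obtain has a representative with $\vy\geq\vb$ and with equality on a set of $\mathcal{G}$. This set meets $\{i:v_{i}\geq\mu(\vv)\}$. Therefore $\max(\va-\vy)\geq\mu(\vv)$ and $\min(\va-\vy)\leq\min\vv$, and the expert does not gain. By anonymity and Lemma~\ref{L-basic}, the rule is group-strategyproof. The second stated rule is the reflection of the first and shares its properties.

A rule \eqref{E-rule} is neutral exactly when the color of a set depends only on its size. This is possible only for odd $n$, with $\mu$ the median entry. Finally, by \eqref{E-span}, every solution of the unconstrained problem \eqref{P-median} is, in $V$, of the form $\va\vee(\vb+t\one)$ with $\min\vv\leq t\leq\max\vv$. For equal weights, the value of $\Phi$ at this point is $\frac{1}{2n}\sum_{i}|v_{i}-t|$ plus a constant. For odd $n$, it is minimal only at the median entry of $\vv$.
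\end{proof}

In the original scale, the first neutral rule is simple to describe. Rescale one vector of ratings so that its median ratio to the other equals one, and give each alternative the larger of its two ratings.

\begin{example}
Let two experts rate three alternatives as $(8,2,1)$ and $(1,1,2)$. With logarithms to base $2$, we have
\begin{equation*}
\va=(3,1,0),
\qquad
\vb=(0,0,1),
\qquad
\va-\vb=(3,1,-1).
\end{equation*}
The median difference is $1$, and the tropical median is $\va\vee(\vb+\one)=(3,1,2)$ in $V$. Both errors equal $2$.

The geometric mean also gives both experts the error $2$. Under that rule, however, the first expert reduces the error to $0$ by reporting $(6,2,-1)$. Under the tropical median, the same report produces $(6,2,3)$, and the error remains $2$.

Now impose the constraint $x_{3}\leq x_{2}$, which the second expert violates. Then $\bm{C}^{\ast}\va=\va$ and $\bm{C}^{\ast}\vb=(0,1,1)$. By Theorem~\ref{T-median}, the constrained median is the unconstrained median of these two vectors, namely $(3,1,1)$. The adopted ratings are proportional to $(4,1,1)$, and the errors are $1$ and $3$. Their sum is $\|\va-\vb\|_{H}=4$, so this solution is Pareto-optimal.
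\end{example}

\section{Conclusions}
\label{S-concl}

We have shown that the constrained log-Chebyshev problem with consistent comparison matrices has a weakly Pareto-optimal solution that no coalition can manipulate to the strict benefit of all its members. It is computed, for any number of criteria, from one transportation problem and two Kleene stars. Among symmetric norms, and apart from two exceptions for four alternatives, only the log-Chebyshev norm admits a non-dictatorial, constraint-preserving, group-strategyproof rule. This gives a reason for using the tropical error that is independent of its algebraic convenience.

The results have three limitations. The exact guarantee concerns consistent judgments, and for inconsistent ones we prove only the bound of Corollary~\ref{C-inconsistent}. Pareto optimality is established in general only in the weak sense. The rules themselves are classified only for two experts, under anonymity and scale invariance. A classification for three or more experts, and an extension of Theorem~\ref{T-main} to norms without symmetry, are natural subjects for further work.

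\end{document}
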